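# TRIMMED BIAS CORRECTION FOR DENSITY FUNCTIONALS WITH ROUGH INFLUENCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Trimmed Bias Correction

SUMMARY

Consider a density on $\mathbb R^r$ in a known Hölder ball of order $s+d$, and a functional that is differentiable in the supremum norm of the derivatives up to order $d$ on a compact set. Newey, Hsieh, and Robins (1998) obtained $\sqrt n$-consistency without undersmoothing when $s>d+r/2$ and the influence function depends smoothly on the density. We remove the second requirement and lower the first. Suppose the functional has three bounded Fréchet derivatives near the model, and its influence function is uniformly bounded over a slightly larger Hölder ball. Then a trimmed correction to the plug-in estimator, based on a rate optimal density estimator, is efficient for $s>d+r/3$. For $s<d+r/3$, some quadratic functional meeting these conditions has no uniformly $\sqrt n$-consistent estimator. More generally, we find the worst case minimax rate, up to logarithms, for functionals with smoothness between two and three whose influence functions have smoothness $t\ge0$ in $L^q$, $q>2$.

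Key words and phrases. Bias correction, influence function, minimax rate, trimming, Grothendieck's theorem.

## 1. Introduction

Differentiability in a supremum norm is a convenient hypothesis for a functional of a density. It is usually easy to verify, and it does not require the functional to have an integral form. Newey, Hsieh, and Robins (1998), henceforth NHR, studied such functionals when the norm involves $d$ derivatives and the $r$-dimensional density has $s+d$ derivatives. Their plug-in estimator needs undersmoothing and $s>2d+r$. Their additive bias correction (Theorem 2.2) avoids undersmoothing for $s>d+r/2$, provided the influence function is smooth in the density, uniformly in the observation. Their twicing kernel (Theorem 3.1) instead uses $t\le s$ derivatives of the influence function in the observation, and needs $s+t>2d+r$. They ask which functionals can be estimated at rate $1/\sqrt n$ without undersmoothing.

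We show that neither kind of smoothness of the influence function is needed. For functionals with three bounded derivatives and a uniformly bounded influence function, $s>d+r/3$ suffices for efficient estimation, and $d+r/3$ cannot be lowered for this class. This is one case of a formula for the best attainable rate. The formula covers functionals with smoothness between two and three, and influence functions that are smoother or only in $L^q$, $q>2$.

The improvement comes from combining two weak bounds. Differentiability in the supremum norm makes changes in the influence function small in an $L^1$ sense, and boundedness limits them in $L^\infty$. Together these control changes in $L^2$, which determine the variance of a second-order correction. The second derivative obeys such a bound only up to a Taylor remainder, which may be concentrated on a small set that varies with the direction of differentiation. We use Grothendieck's theorem to find one set of coordinates whose removal controls the variance in every direction, at an acceptable cost in bias.

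Our conditions are imposed uniformly near the model, whereas NHR state theirs at the true distribution. The estimator uses the order and radius of the Hölder ball. The density estimator that is plugged in has the mean-square optimal resolution, but the correction term also uses finer resolutions. We do not decide whether $\sqrt n$-consistency is possible exactly at the threshold.

Second-order corrections have a long history. Bickel and Ritov (1988), Birgé and Massart (1995), and Laurent (1996, 1997) treated integral functionals with smooth integrands, for which the threshold is $s=d+r/4$. Robins et al. (2008) developed higher order influence functions. Newey, Hsieh, and Robins (2004) and Newey and Robins (2018) developed the small bias approach further, and we use sample splitting as in the latter. For general functionals, Ibragimov, Nemirovski, and Khasminskii (1986) and Nemirovski (2000) found sharp thresholds in Gaussian white noise under differentiability in $L^2$, a stronger requirement than ours. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) allow general Banach norms. Their bounds are of order $1/\sqrt n$ when all linear functionals in the dual unit ball are estimated at that rate. For the supremum norm this ball contains point evaluations of the density, so those bounds do not give $\sqrt n$-consistency here. To our knowledge the threshold $d+r/3$, and the rate formula for rough influence functions, are new.

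Section Two gives the assumptions, the estimator, and the main theorem. Section Three gives matching lower bounds. Section Four offers some closing remarks, and the proofs are in the Appendix.

## 2. A Trimmed Bias Correction

Let $z_1,\dots,z_n$ be i.i.d. in $\mathbb R^r$ with density $f$ and distribution $P$. Fix a compact set $\mathcal Z$ with nonempty interior, an integer $d\ge0$, and a real number $s>0$. Put $\beta=s+d$ and, for $g\in C^d(\mathbb R^r)$,

$$\|g\|=\max_{|\alpha|\le d}\ \sup_{z\in\mathcal Z}|\partial^\alpha g(z)|.$$

We write $|x|_q$ for the $\ell_q$ norm of a vector, and $|M|_{\infty\to q}=\max\{|Mx|_q:|x|_\infty\le1\}$ for a matrix.

### 2.1 The Class of Functionals

Let $\{\varphi_\lambda\}$ be an orthonormal basis of compactly supported tensor product wavelets. Its regularity and number of vanishing moments exceed $\beta$ and the number $t$ below. The levels are $j=0,1,\dots$, with the scaling functions included in level $0$. With $g_\lambda=\int g\varphi_\lambda$, define the Besov norm

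$$\|g\|_{a,q}=\sup_{j\ge0}\,2^{j(a+r/2-r/q)}\,\big|(g_\lambda)_{\lambda\text{ in level }j}\big|_q .$$

For $q=\infty$ and noninteger $a>0$ this is equivalent to the Hölder norm. For integer $a\ge0$ it is at most a constant times the sum of the $L^q$ norms of the derivatives up to order $a$ (see Giné and Nickl, 2016, Chapter 4).

The model $\mathcal P$ consists of the densities $f\in C^d(\mathbb R^r)$ with $f\le L$ and $\|f\|_{\beta,\infty}\le L$. Throughout Section 2 it may be replaced by any subset, such as one whose members are bounded away from zero on $\mathcal Z$. For some $\Delta>0$ the functional $\mu$ is defined on

$$\mathcal F=\{g\in C^d(\mathbb R^r):\ \|g-f\|<\Delta\text{ for some }f\in\mathcal P\}.$$

**Assumption 1:** $\mu$ has a Fréchet derivative $\mu_g'$ with respect to $\|\cdot\|$ at each $g\in\mathcal F$. There are $\gamma\in[2,3]$, a constant $A$, and symmetric bilinear forms $H_g$ with $|\mu'_g(v)|\le A\|v\|$ and $|H_g(h,v)|\le A\|h\|\|v\|$. Whenever the segment from $g$ to $g+h$ lies in $\mathcal F$,

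$$|\mu'_{g+h}(v)-\mu'_g(v)-H_g(h,v)|\le A\|h\|^{\gamma-1}\|v\|.$$

For $\gamma=2$ this asks only for a Lipschitz first derivative, and we take $H_g=0$. For $\gamma>2$, $H_g$ is the second derivative. Three bounded derivatives give $\gamma=3$.

**Assumption 2:** There are $t\ge0$ and $q\in(2,\infty]$ with the following property. For each $g\in\mathcal F$ with $\|g\|_{\beta,\infty}\le L+1$ there is a function $\delta_g$, zero outside $\mathcal Z$, such that

$$\mu'_g(v)=\int\delta_g(z)v(z)\,dz,\qquad \|\delta_g\|_{L^2}\le A,\qquad\|\delta_g\|_{t,q}\le A .$$

The leading case is a uniformly bounded influence function $\delta_g$, for which $t=0$ and $q=\infty$. If Assumptions 1 and 4 of NHR hold uniformly on $\mathcal F$, with a uniformly bounded influence function, then our assumptions hold with $\gamma=3$, $t=0$, $q=\infty$.

An example not covered by their conditions is a measure of roughness. Let $d=0$, $s<1$, and

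$$\mu(g)=\int_{\mathcal Z}\int_{\mathcal Z}\phi\big(g(x)-g(y)\big)W(x,y)\,dx\,dy,$$

where $\phi$ is even and three times continuously differentiable, and $W\ge0$ is symmetric and integrable. Assumption 1 holds with $\gamma=3$. On $\mathcal Z$ we have $\delta_g(x)=2\int_{\mathcal Z}\phi'(g(x)-g(y))W(x,y)dy$, which is bounded over Hölder balls if $\sup_x\int_{\mathcal Z}|x-y|^sW(x,y)dy<\infty$. This influence function need not be continuous in $x$. When $\int_{\mathcal Z} W(x,y)dy$ is unbounded, it need not be Lipschitz in $g$ uniformly in $x$.

### 2.2 Constructing the Estimator

Let $\Lambda_j$ index the level $j$ basis functions whose supports meet $\mathcal Z$. Write

$$[g]_j=(g_\lambda)_{\lambda\in\Lambda_j},\qquad \Phi_jx=\sum_{\lambda\in\Lambda_j}x_\lambda\varphi_\lambda,\qquad \Pi_Kg=\sum_{j\le K}\Phi_j[g]_j,$$

$$\sigma_j=2^{-j(\beta+r/2)},\qquad\varepsilon_j=\min\{\sigma_j,n^{-1/2}\}.$$

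Let $J$ be the largest integer with $\sigma_J\ge n^{-1/2}$, and $K$ the smallest integer with $2^{K\beta}\ge\sqrt n\ln n$. Divide the sample into three groups whose sizes differ by at most one, with empirical distributions $\hat P_1,\hat P_2,\hat P_3$.

The first group gives the density estimator $\hat f=\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\hat f_\lambda\varphi_\lambda$, where $\hat f_\lambda$ is the point of $[-L\sigma_j,L\sigma_j]$ nearest to $\int\varphi_\lambda d\hat P_1$. Since $2^J$ is of order $n^{1/(2\beta+r)}$, its mean integrated squared error on $\mathcal Z$ is of the optimal order $n^{-2\beta/(2\beta+r)}$. Thus $\hat f$ is not undersmoothed.

The other two groups give independent, conditionally unbiased estimates of the coefficients of $f-\hat f$:

$$\hat e^{(i)}_j=\Big(\int\varphi_\lambda\,d\hat P_i-\hat f_\lambda\Big)_{\lambda\in\Lambda_j},\qquad i=2,3,\quad j\le K .$$

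Let $M_{kj}$ be the matrix with entries $H_{\hat f}(\varphi_\lambda,\varphi_{\lambda'})$, with rows $\lambda\in\Lambda_k$ and columns $\lambda'\in\Lambda_j$. A *trimming* of $M_{kj}$ is a matrix obtained by setting some of its rows and some of its columns to zero. For $j\le k\le K$, let $T_{kj}$ be a trimming that minimizes

$$\mathcal C_{kj}(T)=\varepsilon_j\varepsilon_k|M_{kj}-T|_{\infty\to1}+n^{-1}|T|_{\infty\to2}+n^{-1/2}\varepsilon_k|T^\top|_{\infty\to2},\tag{2.1}$$

with ties broken by a fixed rule. The first term measures the bias that trimming leaves, and the other two measure standard deviations. Choosing a quadratic correction by such a tradeoff goes back at least to Donoho and Nussbaum (1990); see also Escanciano and Terschuur (2026). If $\gamma s\le\beta+t$ no second-order term is needed, and we set every $T_{kj}=0$ instead.

Let $c_{jk}=1$ for $j<k$ and $c_{jj}=1/2$. Define

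$$\hat\delta=\Pi_K\delta_{\hat f}+\sum_{j\le k\le K}c_{jk}\,\Phi_k\big(T_{kj}\hat e^{(2)}_j\big),\qquad
\tilde\mu_{123}=\mu(\hat f)+\int\hat\delta\,d\hat P_3-\int\hat\delta(z)\hat f(z)\,dz,\tag{2.2}$$

with $\tilde\mu_{123}=0$ if $\hat f\notin\mathcal F$. This has the additive form of NHR's equation (2.5). The difference is that $\hat\delta$ aims at the average of the influence function between $\hat f$ and $f$.

Our estimator $\tilde\mu$ is the weighted average of (2.2) over the three cyclic orderings of the groups. Each ordering is weighted by the fraction of the sample in its last group.

### 2.3 Efficiency and Rates of Convergence

Let $p=q/(q-1)\in[1,2)$, with $p=1$ when $q=\infty$, and let $u=\max\{t,s-d\}$. Define

$$\kappa_Q=\frac{2(\beta+u)}{4\beta+r+p(u-t)},\qquad \kappa_R=\frac{\max\{\gamma s,\ \beta+t\}}{2\beta+r},\qquad\kappa=\min\{\kappa_Q,\kappa_R\}.\tag{2.3}$$

The exponent $\kappa_Q$ comes from the quadratic term in the expansion of $\mu$, and $\kappa_R$ from the remainder. Let $\psi(z)=\delta_f(z)-\int\delta_f\,dP$, the efficient influence function for the nonparametric model.

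**Theorem 2.1:** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\kappa>1/2$, then $\tilde\mu-\mu(f)=O_p(n^{-1/2})$ uniformly over $\mathcal P$, and for each $f\in\mathcal P$,*

$$\sqrt n\,\big(\tilde\mu-\mu(f)\big)=\sum_{i=1}^n\psi(z_i)/\sqrt n+o_p(1).$$

*(ii) If $\kappa\le1/2$, then $\tilde\mu-\mu(f)=O_p\big(n^{-\kappa}(\ln n)^4\big)$ uniformly over $\mathcal P$.*

The condition $\kappa>1/2$ is equivalent to the pair of inequalities

$$\max\{(4-p)(s-d)+pt,\ 4t\}>r,\qquad \max\{(\gamma-1)s-d,\ t\}>r/2.\tag{2.4}$$

Table One lists some special cases.

Table One: Conditions for $\sqrt n$-Consistency

| $\gamma$ | Influence function | NHR | Theorem 2.1 above |
|---|---|---|---|
| 2 | bounded | $s>2d+r$, with continuity and undersmoothing | $s>d+r/2$ |
| 2 | $t$ bounded derivatives | $s+t>2d+r$, $t\le s$ | $s>d+r/2$ or $t>r/2$ |
| 3 | bounded | $s>d+r/2$, with smoothness in $f$ | $s>d+r/3$ |
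| 3 | $t\le s-d$ bounded derivatives | $s+t>2d+r$ | $s>d+(r-t)/3$ |
| 3 | bounded in $L^q$, $2<q<\infty$ | $s>d+r/2$, with smoothness in $f$ | $s>d+r(q-1)/(3q-4)$ |

For the roughness functional of Section 2.1 with $r=1$, the estimator is efficient when $s>1/3$.

Next take $s>d$ and an integral functional of the derivatives up to order $d$, with a smooth integrand that vanishes for $z\notin\mathcal Z$. Its influence function involves $2d$ derivatives of $f$, so $t=s-d$. Then (2.4) with $\gamma=3$ reduces to the known condition $s>d+r/4$, and $\kappa_Q=4s/(4\beta+r)$ is the exponent of Birgé and Massart (1995). The term $p(u-t)$ in (2.3) is therefore the cost of an influence function that is rougher than in the classical case.

An informal calculation explains the fraction $1/3$. Let $d=0$ and consider $\int wf_h^2$, where $w\ge0$ and $f_h$ is the component of $f$ at scale $h$, which has size $h^s$. Differentiability in the supremum norm bounds $\int w$. A bounded influence function limits $w$ to order $h^{-s}$. Hence $\int w^2$ can be of order $h^{-s}$, but no larger. Ignoring this term leaves a bias of order $h^{2s}$, while estimating it adds a variance of order $n^{-2}h^{-r-s}$. One or the other is negligible at every scale when $3s>r$.

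## 3. Lower Bounds

Neither exponent in (2.3) can be improved by any estimator, with or without undersmoothing. Call $\mu$ *hard at exponent $a$* if there is $c>0$ such that, for all large $n$,

$$\inf_{\bar\mu}\ \sup_{f\in\mathcal P}\ \Pr\nolimits_f\Big(|\bar\mu-\mu(f)|\ge c\,n^{-a}(\ln n)^{-2}\Big)\ge\frac14 ,$$

where the infimum is over all estimators based on $n$ observations.

**Theorem 3.1:** *Fix $s>0$, $d$, $L>0$, $t\ge0$, $q\in(2,\infty]$, and $\gamma\in[2,3]$.*

*(i) If $\kappa_Q<1/2$, there is a continuous quadratic form that satisfies Assumptions 1 and 2 and is hard at exponent $\kappa_Q$.*

*(ii) If $\kappa_R<1/2$, there is a functional that satisfies Assumptions 1 and 2 and is hard at exponent $\kappa_R$.*

*These functionals do not depend on $n$. For the functions $g$ in Assumption 2, their influence functions are uniformly bounded in $L^q$, and are continuous if $q=\infty$.*

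No rate faster than $1/\sqrt n$ is possible even for nonconstant linear functionals. Theorems 2.1 and 3.1 therefore show that the worst case minimax rate under Assumptions 1 and 2 is $n^{-\min\{\kappa,1/2\}}$, up to logarithms.

For a bounded influence function and $d\le s<d+r/3$,

$$\kappa_Q=\frac{4s}{5s+3d+r}<\frac12 ,$$

and for $s<d$ we have $\kappa_Q=2\beta/(4\beta+r)<1/2$. Since the functional in part (i) is quadratic, assuming more than three derivatives would not lower the threshold $d+r/3$.

## 4. Conclusion

For a functional with three bounded derivatives in the supremum norm, a uniform bound on the influence function gives efficient estimation from a rate optimal density estimator once $s>d+r/3$. With only a Lipschitz first derivative the threshold is $d+r/2$. Both thresholds are sharp for these classes, although a particular functional may be easier.

Several questions remain. One is the behavior at equality in (2.4). Another is the exact rate for functionals with more than three derivatives, in the range where $\kappa_R$ with $\gamma=3$ is below both $\kappa_Q$ and $1/2$. We have also not studied adaptation to unknown $s$, or the cost of computing the minimum in (2.1).

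## Appendix: Proofs of Theorems

The constants $C$ and $c$ do not depend on $n$, on $f\in\mathcal P$, or on wavelet levels, and $n$ is taken large.

We use the factorization form of Grothendieck's theorem (see Pisier, 2012, Section 2). For every real matrix $M$ there are probability vectors $w$ on its rows and $w'$ on its columns such that, for all $x$ and $y$,

$$|y^\top Mx|\le2\,|M|_{\infty\to1}\Big(\sum_aw_ay_a^2\Big)^{1/2}\Big(\sum_bw'_bx_b^2\Big)^{1/2}.$$

Discarding the coordinates with large weights is a device from the theory of submatrix selection; see Bourgain and Tzafriri (1987) and Tropp (2009). The first Lemma iterates it. For a set $S$ of rows, $1_SM$ denotes $M$ with all other rows set to zero.

**Lemma A.1:** *Let $M$ have $N$ rows and let $1\le p\le2$. Suppose that $|M|_{\infty\to1}\le\alpha$, and that $|1_SM|_{\infty\to1}\le B|S|^{1/p}+\eta$ for every set $S$ of rows. Then there is a set $S$ with*

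$$|1_SM|_{\infty\to1}\le2\eta,\qquad |1_{S^c}M|^2_{\infty\to2}\le C\ln(2N)\,\min\{\alpha,BN^{1/p}\}^{2-p}B^p .$$

Proof: Let $S_0$ contain all rows. Given $S_i$, put $m_i=|1_{S_i}M|_{\infty\to1}$. If $m_i\le2\eta$, stop and take $S=S_i$. Otherwise the hypotheses give

$$m_i\le2B|S_i|^{1/p},\qquad m_i\le2\min\{\alpha,BN^{1/p}\}.$$

Let $w$ be the row weights from Grothendieck's theorem for the submatrix with rows $S_i$. Put $S_{i+1}=\{a\in S_i:w_a>2/|S_i|\}$, so that $|S_{i+1}|<|S_i|/2$. For $y$ supported on $S_i\setminus S_{i+1}$ we have $|y^\top Mx|\le2m_i(2/|S_i|)^{1/2}|y|_2|x|_\infty$. Hence

$$|1_{S_i\setminus S_{i+1}}M|^2_{\infty\to2}\le8\,m_i^{2-p}\,\frac{m_i^p}{|S_i|}\le32\min\{\alpha,BN^{1/p}\}^{2-p}B^p.$$

The process stops after at most $1+\log_2N$ steps, since $m_i=0$ when $S_i$ is empty. The sets $S_i\setminus S_{i+1}$ partition $S^c$, so summing the last display gives the result. QED.

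We now collect some bounds. Put

$$D=d+r/2,\quad \ell=(\ln n)^{1/2},\quad\rho=n^{-s/(2\beta+r)},\quad a_j=2^{jD}\varepsilon_j,\quad b_j=2^{j(r/2-t)}\varepsilon_j,$$

$$V_k(a)=\min\{2^{kd}a,\,2^{-kt}\}^{2-p}\,2^{-ktp}.$$

Since $2^J\le n^{1/(2\beta+r)}<2^{J+1}$, we have $a_j\le\rho$ and $\sum_ja_j\le C\rho$. For $j>J$, $a_j=2^{-js}$ and $b_j=2^{-j(\beta+t)}$. Also $J\le K\le C\ell^2$.

Compact support of the wavelets gives $|\Lambda_j|\le C2^{jr}$ and $\|\Phi_jx\|\le C2^{jD}|x|_\infty$. Taking $x$ to be a vector of signs shows that, for a linear functional $G$,

$$|G(v)|\le B\|v\|\ \text{ for all }v\quad\Longrightarrow\quad\sum_{\lambda\in\Lambda_k}|G(\varphi_\lambda)|\le C2^{kD}B.\tag{A.1}$$

For $g$ as in Assumption 2 and $S\subset\Lambda_k$, that assumption and Hölder's inequality give

$$|[\delta_g]_k|_q\le A2^{k(r/2-t-r/p)},\qquad\sum_{\lambda\in S}|(\delta_g)_\lambda|\le A2^{k(r/2-t)}\big(2^{-kr}|S|\big)^{1/p}.\tag{A.2}$$

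Let $e=\Pi_Kf-\hat f$ and $e_j=[e]_j$. There are at most $Cn$ indices in $\bigcup_{j\le J}\Lambda_j$. For each of them, $\varphi_\lambda(z_i)$ has variance at most $L$ and is bounded by $C2^{Jr/2}=o(\sqrt n/\ell)$. Moving an empirical coefficient into $[-L\sigma_j,L\sigma_j]$ cannot increase its error, and $|e_j|_\infty\le L\sigma_j$ for $j>J$. By Bernstein's inequality there is therefore an event $\mathcal G$, determined by the first group and with probability at least $1-1/n$, on which

$$|e_j|_\infty\le C\ell\varepsilon_j\quad(j\le K),\qquad\|e\|\le C\ell\rho.\tag{A.3}$$

The wavelet series of $f$ converges uniformly with its first $d$ derivatives, so also $\|f-\Pi_Kf\|\le C\rho$.

On $\mathcal G$, every function $g$ at which we evaluate $\mu$ or its derivatives will satisfy $\|g-f\|\le C\ell\rho$ and $\|g\|_{\beta,\infty}\le L+1$. Since $\ell\rho\to0$, both assumptions apply to these functions and to the segments between them. For two such functions $g$ and $\bar g$, Assumption 1 gives $|\mu'_g(v)-\mu'_{\bar g}(v)|\le C\ell\rho\|v\|$. Combining (A.1), (A.2), and the inequality $|x|_2^2\le|x|_1^{2-p}|x|_q^p$ yields

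$$|[\delta_g-\delta_{\bar g}]_k|_1\le C\ell\,2^{kr/2}\min\{2^{kd}\rho,2^{-kt}\},\qquad|[\delta_g-\delta_{\bar g}]_k|_2^2\le C\ell\,V_k(\rho).\tag{A.4}$$

**Lemma A.2:** *There is $\kappa_0\le\min\{\kappa,1\}$, equal to $\kappa$ if $\kappa\le1/2$ and greater than $1/2$ otherwise, such that for all $k\le K$:*

*(a) $V_k(\rho)/n\le Cn^{-2\kappa_0}$;*

*(b) if $\gamma s\le\beta+t$, then $\min\{\rho a_k,b_k\}\le Cn^{-\kappa_0}$.*

Proof: Since $V_k\le1$, part (a) holds when $\kappa\le1/2$. When $\kappa>1/2$ it suffices, because $p<2$, to show that $\min\{2^{kd}\rho,2^{-kt}\}\le Cn^{-c}$ and then to take $\kappa_0$ close to $1/2$.

If $t>0$, this minimum is at most $\rho^{t/(t+d)}$. If $t=0$, then (2.4) gives $s-d>r/3$. Hence $\beta>2d$ and $2\beta(s-d)>dr$, which is equivalent to $d/(2\beta)<s/(2\beta+r)$. It follows that $2^{kd}\rho\le C(\sqrt n\ln n)^{d/\beta}\rho\le Cn^{-c}$.

In part (b), $\kappa_R=(\beta+t)/(2\beta+r)$. If $k>J$, then $b_k=2^{-k(\beta+t)}\le n^{-\kappa_R}$. If $k\le J$ and $t\le r/2$, then $b_k\le n^{-1/2}2^{J(r/2-t)}\le n^{-\kappa_R}$. If $k\le J$ and $t>r/2$, then $\kappa>1/2$ by (2.4), and

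$$\min\{\rho a_k,b_k\}=n^{-1/2}\min\{\rho2^{kD},2^{-k(t-r/2)}\}\le n^{-1/2}\rho^{(t-r/2)/(t+d)}.$$

This suffices when $\kappa_0$ is close enough to $1/2$. QED.

**Lemma A.3:** *If $\gamma s>\beta+t$, then on $\mathcal G$, $\mathcal C_{kj}(T_{kj})\le C\ell n^{-\kappa_0}$ for all $j\le k\le K$.*

Proof: In this case $\rho^\gamma=n^{-\kappa_R}\le n^{-\kappa_0}$. First let $j,k\le K$ be in either order. The bound on $H_{\hat f}$ gives

$$\varepsilon_j\varepsilon_k|M_{kj}|_{\infty\to1}\le Ca_ja_k.\tag{A.5}$$

For $|x|_\infty\le1$ put $h=\varepsilon_j\Phi_jx$. Then $\|h\|\le C\rho$, and $\|\hat f+h\|_{\beta,\infty}\le L+1$ because $\varepsilon_j\le\sigma_j$. By Assumption 1,

$$\varepsilon_j(M_{kj}x)_\lambda=H_{\hat f}(h,\varphi_\lambda)=(\delta_{\hat f+h}-\delta_{\hat f})_\lambda+G(\varphi_\lambda),$$

where $G$ is linear and $|G(v)|\le C\rho^{\gamma-1}\|v\|$. Applying (A.2) to the first term and (A.1) to the second gives, for every $S\subset\Lambda_k$,

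$$\varepsilon_j\varepsilon_k|1_SM_{kj}|_{\infty\to1}\le Cb_k\big(2^{-kr}|S|\big)^{1/p}+C\rho^\gamma.\tag{A.6}$$

Apply Lemma A.1 to $\varepsilon_j\varepsilon_kM_{kj}$ with $\alpha=Ca_ja_k$, $B=Cb_k2^{-kr/p}$, and $\eta=C\rho^\gamma$. Note that $\ln(2|\Lambda_k|)\le C\ell^2$ and

$$\min\{a_ja_k,b_k\}^{2-p}\,b_k^p\,2^{-kr}=\varepsilon_k^2V_k(a_j).$$

We obtain a set $S_{kj}\subset\Lambda_k$ with

$$\varepsilon_j\varepsilon_k|1_{S_{kj}}M_{kj}|_{\infty\to1}\le C\rho^\gamma,\qquad\varepsilon_j|1_{S_{kj}^c}M_{kj}|_{\infty\to2}\le C\ell\,V_k(a_j)^{1/2}.\tag{A.7}$$

Now let $j\le k$. The zero matrix is a trimming, and (A.5) and (A.6) give $\mathcal C_{kj}(0)\le C\min\{a_ja_k,\,b_k+\rho^\gamma\}$. We may therefore assume that

$$a_ja_k>n^{-\kappa_0}\quad\text{and}\quad b_k>n^{-\kappa_0}.\tag{A.8}$$

Let $T$ be $M_{kj}$ with the rows in $S_{kj}$ and the columns in $S_{jk}$ set to zero. We have $M_{jk}=M_{kj}^\top$. The norm $|\cdot|_{\infty\to1}$ is unchanged by transposition, and setting rows or columns to zero increases neither $|\cdot|_{\infty\to1}$ nor $|\cdot|_{\infty\to2}$. Using (A.7) for both $(k,j)$ and $(j,k)$ therefore gives

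$$\mathcal C_{kj}(T)\le C\rho^\gamma+C\ell\,n^{-1}U^{1/2}+C\ell\,\{V_j(a_k)/n\}^{1/2},\qquad U=V_k(a_j)/\varepsilon_j^2 .$$

Since $a_k\le\rho$, the last term is bounded as required by Lemma A.2(a). It remains to show that $U\le Cn^{2-2\kappa_0}$. If $j\le J$, then $\varepsilon_j^2=1/n$ and this also follows from Lemma A.2(a).

Suppose that $j>J$, so that $\varepsilon_j^{-2}=2^{j(2\beta+r)}$. Put

$$\Gamma=2\beta+r-2u+p(u-t)=(\beta+u)(2/\kappa_Q-2).$$

If $u=t$, then $U\le2^{j(2\beta+r)-2kt}\le2^{k\Gamma}$. The second inequality in (A.8) says that $2^{k(\beta+u)}<n^{\kappa_0}$.

If $u=s-d>t$, then $U\le2^{j\Gamma_1+k\Gamma_2}$, where

$$\Gamma_1=2\beta+r-(2-p)s,\qquad\Gamma_2=(2-p)d-pt .$$

Here $\Gamma_1+\Gamma_2=\Gamma$ and $\Gamma_1-\Gamma_2=p\beta+r+pt>0$. Since $j\le k$, it follows that $U\le2^{\Gamma(j+k)/2}$. Because $\beta+u=2s$, the first inequality in (A.8) says that $2^{(\beta+u)(j+k)/2}<n^{\kappa_0}$.

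In both cases,

$$U\le\max\{1,n^{\kappa_0\Gamma/(\beta+u)}\}=\max\{1,n^{2\kappa_0/\kappa_Q-2\kappa_0}\}\le n^{2-2\kappa_0},$$

because $\kappa_0\le\min\{\kappa_Q,1\}$. QED.

**Proof of Theorem 2.1:** Condition on the first group and suppose that $\mathcal G$ occurs. If $\gamma s\le\beta+t$, read $H_{\hat f}$ and $M_{kj}$ as zero in the following decomposition. Since $\sum_{j\le k\le K}c_{jk}e_k^\top M_{kj}e_j=H_{\hat f}(e,e)/2$, equation (2.2) gives

$$\tilde\mu_{123}-\mu(f)=\int\Pi_K\delta_f\,d(\hat P_3-P)+R_1+R_2+R_3+R_4,$$

where

$$R_1=\mu(\Pi_Kf)-\mu(f),\qquad R_2=\mu(\hat f)+\mu'_{\hat f}(e)+\tfrac12H_{\hat f}(e,e)-\mu(\hat f+e),$$

$$R_3=\int\Pi_K(\delta_{\hat f}-\delta_f)\,d(\hat P_3-P),\qquad R_4=\sum_{j\le k\le K}c_{jk}\big(\hat e_k^{(3)\top}T_{kj}\hat e_j^{(2)}-e_k^\top M_{kj}e_j\big).$$

For $R_1$, the mean value theorem and (A.2) give, for some $g$ between $f$ and $\Pi_Kf$,

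$$|R_1|\le\sum_{k>K}L\sigma_k|[\delta_g]_k|_1\le C2^{-K(\beta+t)}\le C/(\sqrt n\ln n).$$

For $R_2$, suppose first that $\gamma s>\beta+t$. Integrating the inequality in Assumption 1 along the segment from $\hat f$ to $\hat f+e$ gives $|R_2|\le A\|e\|^\gamma\le C\ell^3n^{-\kappa_0}$. If instead $\gamma s\le\beta+t$, then $R_2=\int(\delta_{\hat f}-\delta_g)e$ for some $g$ on that segment. Then (A.3), (A.4), and Lemma A.2(b) give

$$|R_2|\le C\ell^2\sum_{k\le K}\min\{\rho a_k,b_k\}\le C\ell^4n^{-\kappa_0}.$$

For $R_3$, the bound $f\le L$, (A.4), and Lemma A.2(a) show that its conditional second moment is at most

$$Cn^{-1}\sum_{k\le K}|[\delta_{\hat f}-\delta_f]_k|_2^2\le C\ell^3n^{-2\kappa_0}.$$

The term $R_4$ is zero unless $\gamma s>\beta+t$. In that case let $\xi_j^{(i)}=\hat e_j^{(i)}-e_j$. These vectors have mean zero and are independent for different $i$. By orthonormality and $f\le L$, they satisfy $E(x^\top\xi_j^{(i)})^2\le C|x|_2^2/n$ for every $x$. With $T=T_{kj}$, the $(j,k)$ term of $R_4$ is $c_{jk}$ times

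$$e_k^\top(T-M_{kj})e_j+\xi_k^{(3)\top}Te_j+e_k^\top T\xi_j^{(2)}+\xi_k^{(3)\top}T\xi_j^{(2)}.$$

By (A.3), the conditional root mean squares of these four terms are at most $C$ times

$$\ell^2\varepsilon_j\varepsilon_k|T-M_{kj}|_{\infty\to1},\qquad\ell n^{-1/2}\varepsilon_j|T|_{\infty\to2},\qquad\ell n^{-1/2}\varepsilon_k|T^\top|_{\infty\to2},\qquad n^{-1}|T|_F,$$

where $|T|_F$ is the Frobenius norm. Averaging $|Tx|_2^2$ over all sign vectors $x$ shows that $|T|_F\le|T|_{\infty\to2}$. Since also $\varepsilon_j\le n^{-1/2}$, the sum of the four bounds is at most $C\ell^2\mathcal C_{kj}(T)$. There are at most $C\ell^4$ pairs $(j,k)$. By Lemma A.3, $R_4$ therefore has conditional root mean square at most $C\ell^7n^{-\kappa_0}$.

Now apply Markov's inequality and average over the three orderings. With $\hat P$ the empirical distribution of the whole sample, uniformly over $\mathcal P$,

$$\tilde\mu-\mu(f)=\int\Pi_K\delta_f\,d(\hat P-P)+O_p\Big(\ell^7n^{-\kappa_0}+\frac1{\sqrt n\ln n}\Big).$$

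The first term has mean zero and variance at most $LA^2/n$. This proves (ii) and the uniform rate in (i).

If $\kappa>1/2$, the remainder is $o_p(n^{-1/2})$. Also $\Pi_K\delta_f\to\delta_f$ in $L^2$, because $\delta_f$ is square integrable and zero outside $\mathcal Z$. Chebyshev's inequality then gives $\sqrt n\int(\Pi_K\delta_f-\delta_f)\,d(\hat P-P)=o_p(1)$, which completes (i). QED.

**Proof of Theorem 3.1:** Part (i) uses the mixture method of Bickel and Ritov (1988) and Birgé and Massart (1995), with the perturbations confined to a shrinking set. Part (ii) adapts the coding argument of Nemirovski (2000).

Fix a cube $\mathcal Q$ inside $\mathcal Z$. Take a smooth, compactly supported density that is constant and positive near the origin. Dilating it gives a density $f^\circ$ equal to a constant $c_0>0$ on $\mathcal Q$, with $f^\circ\le L/2$ and $\|f^\circ\|_{\beta,\infty}\le L/2$.

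For $j\ge j_0$, with $j_0\ge1$ large, let $\Lambda_j^\circ$ index $N_j$ wavelets of level $j$ with disjoint supports in $\mathcal Q$, where $N_j\ge16$ and $N_j$ is of order $2^{jr}$. For $\lambda\in\Lambda_j^\circ$, the vanishing moments and Taylor's theorem give

$$f^\circ_\lambda=0,\qquad|g_\lambda|/\sigma_j\le C2^{js}\|g\|.\tag{A.9}$$

For a sign vector $\omega$ indexed by a subset of $\Lambda_j^\circ$, let $f_\omega=f^\circ+\theta\sigma_j\sum_\lambda\omega_\lambda\varphi_\lambda$. For a small constant $\theta>0$, all these functions belong to $\mathcal P$.

We use the standard testing bound. Suppose two mixtures of $n$-fold products of densities in $\mathcal P$ are within total variation distance $1/2$, and $\mu$ is constant on the components of each, with values $2b$ apart. Then every estimator has error at least $b$, with probability at least $1/4$, under some component.

*Part (i).* The inequality $\kappa_Q<1/2$ means that $(4-p)u+pt<r$, which implies $p(u-t)<r$. Choose $S_j\subset\Lambda^\circ_j$ with $m_j=\lceil N_j2^{-jp(u-t)}\rceil$ elements, so that $m_j$ is of order $2^{j(r-p(u-t))}$. Define

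$$\mu(g)=\sum_{j\ge j_0}j^{-2}\,2^{-j(\beta+u)}\,m_j^{-1}\sum_{\lambda\in S_j}(g_\lambda/\sigma_j)^2.$$

By (A.9) and $\beta+u\ge2s$, this is a bounded quadratic form for $\|\cdot\|$. Since $\|g\|$ is bounded on $\mathcal F$, Assumption 1 holds.

The influence function has coefficients $2j^{-2}2^{-j(\beta+u)}g_\lambda/(m_j\sigma_j^2)$ for $\lambda\in S_j$, and its other coefficients are zero. When $\|g\|_{\beta,\infty}\le L+1$,

$$|[\delta_g]_j|_q\le Cj^{-2}2^{-j(\beta+u)}\sigma_j^{-1}m_j^{-1/p}\le Cj^{-2}2^{-j(t+r/2-r/q)}.\tag{A.10}$$

Thus $\|\delta_g\|_{t,q}\le C$, and the level $j$ part of $\delta_g$ has $L^q$ norm at most $Cj^{-2}2^{-jt}$. The series for $\delta_g$ is supported in $\mathcal Q$ and converges in $L^q$, uniformly so if $q=\infty$. This gives Assumption 2 and the last sentence of the Theorem.

Given $n$, take the smallest $j\ge j_0$ with $n^2m_j\sigma_j^4\le1$. Then $2^j$ is of order $n^{2/(4\beta+r+p(u-t))}$. Let $\omega$ and $\bar\omega$ be independent uniform sign vectors on $S_j$. The chi-square divergence of the mixture of the $f_\omega^{\otimes n}$ from $(f^\circ)^{\otimes n}$ satisfies

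$$1+\chi^2=E\big(1+\theta^2\sigma_j^2\,\omega^\top\bar\omega/c_0\big)^n\le\cosh(n\theta^2\sigma_j^2/c_0)^{m_j}\le\exp\{\theta^4/(2c_0^2)\}.$$

For small $\theta$ the total variation distance is therefore at most $1/2$. Also $\mu(f^\circ)=0$, while

$$\mu(f_\omega)=\theta^2j^{-2}2^{-j(\beta+u)}\ge cn^{-\kappa_Q}(\ln n)^{-2}$$

for every $\omega$. The testing bound proves (i).

*Part (ii).* Let $B_j=\lfloor N_j/8\rfloor$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\Omega_j$ of $2^{B_j}$ sign vectors on $\Lambda_j^\circ$, any two of which differ in at least $N_j/8$ places. Label its elements by the strings in $\{-1,1\}^{B_j}$.

Draw $\omega$ uniformly from $\Omega_j$, and then draw $n_j=\lceil\sigma_j^{-2}\rceil$ observations from $f_\omega$. The mutual information between $\omega$ and the data is at most

$$n_j\max_\omega KL(f_\omega,f^\circ)\le n_j\theta^2\sigma_j^2N_j/c_0\le2\theta^2N_j/c_0.$$

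The coordinates of the label are independent, so the sum of their mutual informations with the data obeys the same bound. Since $B_j\ge N_j/16$, some coordinate $\pi_j:\Omega_j\to\{-1,1\}$ has information $I\le32\theta^2/c_0$. By Pinsker's inequality, the laws of the data given $\pi_j=1$ and given $\pi_j=-1$ are within total variation distance $\sqrt{2I}$. This is at most $1/2$ for small $\theta$, and the same bound holds with fewer than $n_j$ observations.

Let $\zeta$ be a smooth function with $\zeta(0)=1$ that is zero on $[1/16,\infty)$, and let $\tau=\max\{\gamma s,\beta+t\}$. Define

$$x_j(g)=\Big(\frac{g_\lambda}{\theta\sigma_j\sqrt{N_j}}\Big)_{\lambda\in\Lambda_j^\circ},\qquad\Psi_j(x)=\sum_{\omega\in\Omega_j}\pi_j(\omega)\,\zeta\Big(\big|x-\omega/\sqrt{N_j}\big|_2^2\Big),$$

$$\mu(g)=\sum_{j\ge j_0}j^{-2}2^{-j\tau}\,\Psi_j(x_j(g)).$$

The points $\omega/\sqrt{N_j}$ are unit vectors at least $1/\sqrt2$ apart. Hence the terms of $\Psi_j$ have disjoint supports, and $\Psi_j(0)=0$. The first three derivatives of $\Psi_j$ are then bounded in Euclidean operator norm, uniformly in $j$.

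By (A.9), $|x_j(v)|_2\le C2^{js}\|v\|$. So for $m\le3$ the $m$th derivative of $\Psi_j\circ x_j$ has norm at most $C2^{mjs}$. For this function, the remainder in Assumption 1 is at most

$$C\min\{2^{2js}\|h\|,\ 2^{3js}\|h\|^2\}\|v\|\le C2^{\gamma js}\|h\|^{\gamma-1}\|v\|.$$

Since $\tau\ge\gamma s\ge2s$, summing over $j$ verifies Assumption 1. When $\gamma=2$, the bound on the second derivative shows that it also holds with $H_g=0$.

If $\|g\|_{\beta,\infty}\le L+1$, each coordinate of $x_j(g)$ is at most $CN_j^{-1/2}$ in absolute value. The same is then true of each partial derivative of $\Psi_j$ at $x_j(g)$. The level $j$ coefficients of $\delta_g$ are therefore bounded by

$$Cj^{-2}2^{-j\tau}/(\sigma_jN_j)\le Cj^{-2}2^{-j(t+r/2)},$$

because $\tau\ge\beta+t$. This gives the final bound in (A.10). Assumption 2 and the last sentence of the Theorem follow as in part (i).

Given $n$, take the smallest $j\ge j_0$ with $n_j\ge n$, so that $2^j$ is of order $n^{1/(2\beta+r)}$. For $\omega\in\Omega_j$ we have $\mu(f_\omega)=j^{-2}2^{-j\tau}\pi_j(\omega)$, and $j^{-2}2^{-j\tau}\ge cn^{-\kappa_R}(\ln n)^{-2}$. The testing bound, applied to the mixtures with $\pi_j=1$ and $\pi_j=-1$, proves (ii). QED.
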